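# Interruptible Perfect Simulation of Locally Stable Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thönnes adapted Fill's interruptible algorithm to the penetrable spheres mixture model. She asked for a version with the scope of dominated Coupling from the Past (CFTP), which also covers the repulsive area-interaction process. We give such a version for every finite locally stable point process $\pi$. Cost is counted in evaluations of the conditional intensity and of bounds on it. For each model, the expected cost is at most an absolute constant times the expected number of points that dominated CFTP has to generate.

The algorithm also protects a user whose deadline is set in evaluations rather than in Markov chain steps. At the price of a factor $O(1/\varepsilon)$ in expected cost, giving up after $t$ evaluations causes a total variation bias of at most $\pi(n>(1-\varepsilon)t)$, where $n$ is the number of points. Every sampler that is exact on this class, with the same access to the model, has bias at least $\pi(n>t)$.

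A second version has the same protection for finite-range models. Under strong spatial mixing, on $V$ cells of bounded dominating mass, its expected cost is $O(V\log V)$. It does not need to know the mixing rate.

**Keywords:** Perfect Simulation, Locally Stable Point Process, Fill's Algorithm, Dominated Coupling from the Past, User Impatience Bias, Time Reversal, Strong Spatial Mixing.

**AMS subject classifications:** Primary 60G55, Secondary 65C05, 60J22, 68W20.

## 1 Local stability and dominated Coupling from the Past

A perfect simulation algorithm does a random but finite amount of work and returns a sample whose law is exactly the target. The best known method is the CFTP algorithm of Propp and Wilson [17]. Häggström et al. [10] applied it to the penetrable spheres mixture model. Kendall [12] and Kendall & Møller [13] developed an extension which reaches the following class.

Let $E$ be a Borel subset of a Polish space, and let $\kappa$ be an atomless measure on $E$ with total mass $K\in(0,\infty)$. Write $\mathcal S$ for the space of finite subsets of $E$, $n(x)$ for the size of $x\in\mathcal S$, and $\Pi$ for the law of the Poisson process with intensity $\kappa$.

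**Definition 1.1** *A law $\pi(dx)=Z^{-1}f(x)\Pi(dx)$ on $\mathcal S$ is locally stable if $f(\emptyset)=1$ and there is a measurable $\lambda:E\times\mathcal S\to[0,1]$ such that*
$$f(x\cup\{u\})=\lambda(u;x)f(x)\qquad\text{for } u\notin x. \tag{1}$$

Thus $\lambda$ is the conditional intensity, and the usual stability constant has been absorbed into $\kappa$. We call $x$ *feasible* if $f(x)>0$. Subsets of feasible patterns are feasible. The multivariate Mecke formula and (1) give
$$\mathbb E_\pi n\le K,\qquad \pi(n\ge m)\le \mathbb E_\pi\binom nm\le \frac{K^m}{m!}. \tag{2}$$

For the mixture model on a bounded window $W$, take $E=W\times\{1,2\}$ with $\beta_j$ times Lebesgue measure on the $j$th copy. Then $\lambda(u;x)$ indicates that no point of the other type lies within distance $R$ of $u$. The area-interaction process [2] with grain $G$ has density proportional to $\beta^{n(x)}\gamma^{-|x\oplus G|}$, and is locally stable for all $\beta,\gamma>0$. In the repulsive case $\gamma<1$, take $\kappa$ to be $\beta\gamma^{-|G|}$ times Lebesgue measure on $W$, and $\lambda(u;x)=\gamma^{|(u+G)\cap(x\oplus G)|}$. Strauss and hard-sphere processes are further examples.

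Dominated CFTP uses bounds $\lambda^\pm$, with values in $[0,1]$, such that
$$\lambda^-(u;x^-,x^+)\le\lambda(u;x)\le\lambda^+(u;x^-,x^+)\qquad\text{whenever } x^-\subseteq x\subseteq x^+.$$
As usual, we assume that the bounds do not loosen when the interval from $x^-$ to $x^+$ shrinks. The constants $0$ and $1$ are always available.

Let $\mathcal D$ be the stationary process in which points are born at rate $\kappa$, live for independent $\mathrm{Exp}(1)$ times, and carry independent uniform marks $a\in(0,1)$. At time $-T$ put $x^-=\emptyset$ and $x^+=\mathcal D_{-T}$. These two patterns then evolve by the rule
$$\text{a newborn } u \text{ joins } x^\pm \text{ if } a<\lambda^\pm(u;x^-,x^+),\text{ and leaves when it dies.} \tag{3}$$

Let $T_*$ be the infimum of those $T$ for which $x^-=x^+$ at time $0$. For every $T>T_*$ the two patterns agree at time $0$, and their common value has law $\pi$ [13]. They certainly agree if $\mathcal D$ has been empty in the meantime, so $\mathbb ET_*<\infty$. By Wald's identity, the expected number of points of $\mathcal D$ alive during $[-T_*,0]$ is
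$$\Delta=K(1+\mathbb ET_*).$$
This will be our benchmark.

## 2 User impatience bias under a deadline

The running time of CFTP is in general not independent of its output, so discarding long runs distorts the sample [7]. Fernández et al. [6] estimate this distortion for a related point process algorithm. Fill [7] calls an algorithm interruptible if its output is independent of the number of Markov chain steps used. When steps vary in cost this does not protect against a limit on the work done, as Wilson [21, Section 5] stresses. For point processes the cost of a step varies with the number of points handled, so we use a finer clock.

A *sampler* is a randomised algorithm which knows $\kappa$ and learns about the model only by evaluating $\lambda$, $\lambda^-$ and $\lambda^+$. Each evaluation takes one *tick*, and the sampler may also wait. Other operations are not counted. If the output $X$ is released at time $\tau$, then a user with deadline $t$ suffers
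$$\operatorname{bias}(t)=\big\|\mathbb P(X\in\cdot\mid\tau\le t)-\pi\big\|_{TV}.$$
We consider only deadlines with $\mathbb P(\tau\le t)>0$. On this clock some bias is unavoidable.

**Proposition 2.1** *Consider a class of locally stable models which is closed under multiplying $\lambda$ and $\lambda^\pm$ by $1_{\{u\notin O\}}$, for open $O\subseteq E$. Suppose that a sampler stops almost surely and is exact for every model in the class. Then for every such model,*
$$\operatorname{bias}(t)\ge\pi(n>t).$$

**Proof:** It suffices to show that $\tau\ge n(X)$ almost surely. If $\tau<n(X)$, some point of $X$ was not the first argument of any evaluation. Fix a countable base of $E$. If $\mathbb P(\tau<n(X))>0$, then for some $O$ in the base it happens with positive probability that $X$ meets $O$ while no first argument lies in $O$.

Multiplying the three functions by $1_{\{u\notin O\}}$ leaves all these runs unchanged. But the new model has density proportional to $f(x)1_{\{x\cap O=\emptyset\}}$, which contradicts exactness. □

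For the mixture model $\pi(n>t)>0$ for every $t$. The next lemma identifies a property which brings a sampler close to this lower bound.

**Lemma 2.2** *Suppose that a sampler computes $X\sim\pi$ and a number $S\ge0$ independent of $X$, using at most $S+n(X)$ ticks. Fix $\varepsilon\in(0,1)$ and release $X$ at time*
$$\tau=\max\{S+n(X),\,S/\varepsilon\}.$$
*Then $\mathbb E\tau\le\mathbb ES/\varepsilon+K$, and $\operatorname{bias}(t)\le\pi(n>(1-\varepsilon)t)$ for all deadlines $t$.*

**Proof:** The first claim follows from (2). Given $\tau\le t$, the density of $X$ with respect to $\pi$ is proportional to
$$\mathbb P\big(S\le\min\{\varepsilon t,\ t-n(x)\}\big).$$
It takes its maximum, which is at least $1$, throughout $\{n\le(1-\varepsilon)t\}$. The bias is the $\pi$-integral of the positive part of one minus this density, so it is at most $\pi(n>(1-\varepsilon)t)$. □

## 3 Fill's algorithm and its extension

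Fill's algorithm runs a chain backwards in time and reconstructs random inputs which would drive it forwards along the same path. The state reached by the backward run is accepted if these inputs make all forward paths coalesce. Thönnes [20] carried this out for the two-component Gibbs sampler of [10], and proved exactness and almost sure termination for the mixture model. Her method also gives the attractive area-interaction process and one continuum random-cluster model.

Her concluding section asks for an algorithm with the generality of [12, 13]. The obstacle she identifies is that the extreme states used there are random. Møller & Schladitz [14] treated discrete repulsive models, and Fill et al. [8] treated general chains. The method of [8] needs coalescence from all initial states within a fixed time. The birth-and-death chain behind (3) does not have this property when the number of points is unbounded. We know of no earlier answer to Thönnes's question which retains the efficiency of dominated CFTP.

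Our theorem gives such an answer. It also gives an efficiency bound which does not depend on dominated CFTP being fast. For this we need a spatial structure. Suppose that $E$ is partitioned into known Borel *cells* $E_i$, indexed by a finite set $I\subset\mathbb Z^d$, with $\kappa(E_i)\le k$. Distances between cells are $\ell^\infty$ distances between their indices. For $B\subseteq I$, let $\Pi_B$ be the Poisson law on the cells of $B$. For a feasible pattern $\xi$ outside $B$, let $\pi_B^\xi(dy)\propto f(\xi\cup y)\Pi_B(dy)$.

**Definition 3.1** *The model has range one if, for $u\in E_i$, the value $\lambda(u;x)$ depends on $x$ only through the cells at distance at most $1$ from $i$. It is $\psi$-mixing if*
$$\big|\pi_B^\xi(y\cap E_i=\emptyset)-\pi_B^{\xi'}(y\cap E_i=\emptyset)\big|\le\psi(\rho)$$
*whenever $i\in B\subseteq I$, $\rho\ge1$ is an integer, and the feasible patterns $\xi,\xi'$ outside $B$ agree on all cells at distance less than $\rho$ from $i$.*

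A finite-range model on a bounded window has range one for suitable cubic cells. The second condition is a form of strong spatial mixing.

**Theorem 3.2** *Let $\pi$ be locally stable.*

*(a) There is a sampler, working in independent rounds, which stops almost surely and computes $X\sim\pi$ together with a number $S\ge 0$. The pair consisting of $S$ and the number of rounds is independent of $X$. At most $S+n(X)$ ticks are used, and*
$$\mathbb ES\le 816\,\Delta .$$

*(b) For models of range one there is a second sampler, which evaluates only $\lambda$ and has the properties in (a) apart from the bound on $\mathbb ES$. If the model is $\psi$-mixing and $\rho^{d^2}\psi(\rho)\to0$ as $\rho\to\infty$, then*
$$\mathbb ES\le C(d,k,\psi)\,|I|\log(2+|I|).$$
*This sampler does not use $\psi$.*

*(c) For either sampler and any $\varepsilon\in(0,1)$, the output can be released at a time $\tau$ with $\mathbb E\tau\le\mathbb ES/\varepsilon+K$ in such a way that, for all deadlines $t$,*
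$$\pi(n>t)\le\operatorname{bias}(t)\le\pi\big(n>(1-\varepsilon)t\big).$$
*If $n\le m$ holds $\pi$-almost surely for a known $m$, one can instead take $\tau=S+m$, which is independent of $X$.*

Part (a) includes interruptibility in the sense of [7, 20]. By Proposition 2.1, part (c) is optimal for each model up to the factor $1-\varepsilon$ in the deadline. By (2), the bias decays faster than any exponential in $t$.

The closest earlier result to (b) is that of Anand et al. [1], which builds on Feng et al. [5]. For repulsive finite-range pair potentials with exponential strong spatial mixing, their sampler takes expected time $O(V\log^{O(1)}V)$ on a box of volume $V$. Its correctness depends on knowing the mixing constants. For hard spheres they need no constants and obtain $O(V)$, which is smaller than our bound by a logarithm. Those results do not address deadlines. Part (b) allows attractive and many-body interactions and requires no knowledge of the mixing rate.

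Göbel et al. [9, Theorem 1.7] prove strong spatial mixing for repulsive finite-range pair potentials at all activities below their spectral threshold $\lambda_{\rm spec}$. Precisely, changing the activity function at distance $r$ from a region changes the law in that region, in total variation, by at most a constant times its volume times $e^{-cr}$. A boundary pattern acts by lowering the activity nearby, so Definition 3.1 holds with exponentially decaying $\psi$. Hence hard spheres in a cube, at any fixed activity below $\lambda_{\rm spec}$, can be sampled in $O(V\log V)$ expected ticks with a release time exactly independent of the sample.

The acceptance principle we use is that of [7, 8], and [8] allows any starting law which is absolutely continuous with respect to $\pi$. We combine it with three devices.

1. An opening *sweep* replaces every initial point while preserving $\pi$. Afterwards all paths lie below one Poisson pattern.
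2. Proposals rejected in the backward run are reused in the forward run. This makes the cost split as $S+n(X)$.
3. An independent pilot run supplies the starting state. This gives the comparison with $\Delta$.

The idea of inserting a uniformly ergodic step is due to Murdoch [15], and Wilson [21, Section 9] used it for read-once CFTP of locally stable processes. Our sweep is a different step. Its stationarity is a form of the insensitivity known for stochastic networks [22], and Stewart & Sahani [19] use related dynamics for count distributions.

Sections 4 to 6 describe the Proposal algorithm, the time reversal and the Acceptance algorithm. Section 7 combines them and proves (a). Section 8 proves (b). Part (c) then follows from Lemma 2.2 and the inequality $\tau\ge n(X)$.

## 4 The Proposal algorithm

Fix a horizon $H\ge1$. A *life* is a triple $(u,t_0,t_1)$ with $u\in E$ and $0\le t_0<t_1\le H$. For a finite set $\Gamma$ of lives and $0<t<H$, put
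$$\Gamma(t)=\{u:(u,t_0,t_1)\in\Gamma,\ t_0<t<t_1\}.$$
Let $\Gamma(0)$ be the set of locations of lives with $t_0=0$, and $\Gamma(H)$ the set of locations of lives with $t_1=H$.

**Definition 4.1** *A schedule is a finite measure $\Lambda$ on lives with the following properties.*

*(S1) The image of $\Lambda|_{\{t_0=0\}}$ under $u$, and that of $\Lambda|_{\{t_1=H\}}$ under $u$, both equal $\kappa$.*

*(S2) The image of $\Lambda|_{\{t_0>0\}}$ under $(u,t_0)$, and that of $\Lambda|_{\{t_1<H\}}$ under $(u,t_1)$, are the same measure $\mu$. Both marginals of $\mu$ are atomless.*

*(S3) $\Lambda(t_0=0,\ t_1\ge1)=0$.*

*The forward kernel of $\Lambda$ is the conditional law of $t_1$ given $(u,t_0)$. The backward kernel is that of $t_0$ given $(u,t_1)$.*

Our main example is the schedule $\Lambda_T$, where $T\ge0$ and $H=1+T$. Let $V$ be uniform on $(0,1)$ and let $\zeta\sim\mathrm{Exp}(1)$ be independent of $V$. Put
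$$\Lambda_T=\kappa\otimes\Big[\operatorname{Law}(0,V)+\operatorname{Law}\big(V,(1+\zeta)\wedge H\big)+\int_1^H\operatorname{Law}\big(t,(t+\zeta)\wedge H\big)\,dt\Big].$$
In the bracket, births have density $1$ on $(0,H)$ and deaths have density $1$ on $(0,1)$. The density of deaths at $t\in(1,H)$ is
$$e^{-(t-1)}+\int_1^te^{-(t-t')}\,dt'=1,$$
and the same expression at $t=H$ is the mass of $\{t_1=H\}$. Hence $\Lambda_T$ is a schedule, with $\mu=\kappa\otimes\mathrm{Leb}$.

Both kernels are elementary. Forwards, $t_1=V$ if $t_0=0$, and otherwise $t_1=((t_0\vee1)+\zeta)\wedge H$. Backwards, $t_0=0$ if $t_1<1$. If $t_1\ge1$, then $t_0=t_1-\zeta$ when this exceeds $1$, and $t_0=V$ otherwise. The time interval $(0,1)$ is the opening sweep, and $\Lambda_0$ consists of the sweep alone.

The *noise* of a schedule is a Poisson process $\omega$ of marked lives $(u,t_0,t_1,a)$ with intensity $\Lambda|_{\{t_0>0\}}\otimes\mathrm{Leb}_{(0,1)}$. It drives a forward run, which records a history $\Gamma$ and a set $r$ of rejected proposals.

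```
Run(x, ω):
   Γ ← {(u, 0, t1) : u in x}, with t1 drawn from the forward kernel
   r ← ∅
   for (u, t0, t1, a) in ω, in increasing order of t0
      if a < λ(u; Γ(t0))  add (u, t0, t1) to Γ
      else                add (u, t0, a) to r
   return (Γ, r)
```

The Proposal algorithm is its mirror image, and the proposed sample is $X=\Gamma(0)$.

```
Proposal(z):
   Γ ← {(u, t0, H) : u in z}, with t0 drawn from the backward kernel
   r ← ∅
   ω' ~ Poisson(Λ restricted to {t1 < H}), with uniform marks
   for (u, t0, t1, a) in ω', in decreasing order of t1
      if a < λ(u; Γ(t1))  add (u, t0, t1) to Γ
      else                add (u, t1, a) to r
   return (Γ, r)
```

The Gibbs sampler of [10, 20] is a special case. Take an integer $H$ and lives $(0,V),(V,V+1),\dots,(V+H-1,H)$, with $V$ uniform on $(0,\frac12)$ for the first type and on $(\frac12,1)$ for the second.

## 5 The time reversal step

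We turn the result of `Proposal` into forward noise as follows. A rejected proposal keeps its location, time and mark.

```
Impute(Γ, r):
   give each (u, t0, t1) in Γ with t0 > 0 a mark uniform on (0, λ(u; Γ(t0)))
   give each (u, t, a) in r a death time drawn from the forward kernel at (u, t)
   return the set ω of all marked lives so obtained
```

**Lemma 5.1** *Let $z\sim\pi$, $(\Gamma,r)=\mathtt{Proposal}(z)$ and $\omega=\mathtt{Impute}(\Gamma,r)$. Then $(\Gamma,r,\omega)$ has the same law as in $\mathtt{Run}(x,\omega)$ with $x\sim\pi$ and independent noise $\omega$. The two routines together use at most $2|\omega|+n(\Gamma(0))$ ticks.*

In particular, `Run` preserves $\pi$.

**Proof:** For a finite atomless measure $\nu$ of mass $|\nu|$, let $\mathsf M_\nu$ be $e^{|\nu|}$ times the Poisson law with intensity $\nu$. Expanding the Poisson series gives, for $G\ge0$,
$$\int\sum_{\omega_+\subseteq\omega}G(\omega_+,\omega\setminus\omega_+)\,\mathsf M_\nu(d\omega)=\iint G(\omega_+,\omega_-)\,\mathsf M_\nu(d\omega_+)\,\mathsf M_\nu(d\omega_-). \tag{4}$$
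Outside a null set, all locations are distinct and so are all event times in $(0,H)$.

Consider the forward run from $x\sim\pi$. By (S1), its initial lives have density $Z^{-1}e^{-K}f(x)$ with respect to $\mathsf M_{\Lambda|\{t_0=0\}}$. Fix these lives and $\omega$. For $\omega_+\subseteq\omega$, let $\Gamma$ consist of the initial lives and the lives of $\omega_+$. Exactly one subset $\omega_+$ satisfies
$$a<\lambda(u;\Gamma(t_0))\ \text{ on }\omega_+,\qquad a\ge\lambda(u;\Gamma(t_0))\ \text{ on }\omega\setminus\omega_+,$$
namely the subset kept by `Run`. This follows by induction over birth times, since $\Gamma(t_0)$ involves only lives born before $t_0$.

Apply (4) to the indicator of these conditions multiplied by a test function. Then integrate out the marks of $\omega_+$ and the death times of $\omega_-$. This shows that the conditional law of $\omega$ given $(\Gamma,r)$ is the one used by `Impute`. It also shows that $(\Gamma,r)$ has density
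$$Z^{-1}e^{-K-|\mu|}\,f(\Gamma(0))\prod_{\Gamma:\,t_0>0}\lambda(u;\Gamma(t_0))\prod_{(u,t,a)\in r}1_{\{a\ge\lambda(u;\Gamma(t))\}} \tag{5}$$
with respect to $\mathsf M_\Lambda\otimes\mathsf M_{\mu\otimes\mathrm{Leb}}$.

The same argument applies to `Proposal`. By (S1) and (S2), the reference measure, the constant and the product over $r$ are the same as in (5). It remains to show that
$$f(\Gamma(0))\prod_{\Gamma:\,t_0>0}\lambda(u;\Gamma(t_0))=f(\Gamma(H))\prod_{\Gamma:\,t_1<H}\lambda(u;\Gamma(t_1)). \tag{6}$$
Suppose first that every pattern visited by $\Gamma$ is feasible. By (1), a birth multiplies $f$ by $\lambda(u;\Gamma(t_0))$ and a death divides it by $\lambda(u;\Gamma(t_1))$. This gives (6).

Otherwise, the first infeasible pattern is either $\Gamma(0)$ or arises by a birth into a feasible pattern. In both cases the left side of (6) vanishes. The right side vanishes by the same argument in reversed time.

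Finally, `Impute` uses at most $|\omega|$ ticks. `Proposal` uses
$$|\omega'|\le|r|+|\Gamma|=|\omega|+n(\Gamma(0))$$
ticks. □

## 6 The Acceptance algorithm

We isolate the properties needed for rejection sampling, since they will be used twice.

**Definition 6.1** *A certified reversal consists of a law $P$ for a noise variable $\omega$, an event $\mathcal C$ in the noise space, measurable maps $\Phi:\mathcal C\to\mathcal S$ and $s\ge0$, and a randomised routine $\mathtt{Reverse}(z)$ returning a pair $(X,\omega)$. These must satisfy the following conditions.*

*(R1) If $z\sim\pi$, then $X\sim\pi$ and $\omega\sim P$ are independent.*

*(R2) If $z\sim\pi$, then $z=\Phi(\omega)$ almost surely on $\{\omega\in\mathcal C\}$.*

*(R3) Drawing $\omega\sim P$ and computing $s(\omega)$, $1_{\mathcal C}(\omega)$ and, on $\mathcal C$, $\Phi(\omega)$ takes at most $s(\omega)$ ticks. If $z\sim\pi$, then $\mathtt{Reverse}(z)$ together with the same computations almost surely takes at most $s(\omega)+n(X)$ ticks.*

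For the schedule $\Lambda_T$ with $T>0$, let `Reverse` be `Proposal` followed by `Impute`, with $X=\Gamma(0)$. The following test defines $\mathcal C$ and $\Phi$.

```
Acceptance(ω):
   x⁻ ← ∅
   x⁺ ← the locations of the lives of ω with t0 < 1
   update (x⁻, x⁺) by rule (3) along the events of ω in (1, H)
   if x⁻ = x⁺  declare ω in C and put Φ(ω) ← x⁺
```

**Lemma 6.2** *This is a certified reversal with $s(\omega)=4|\omega|$. Moreover*
$$\mathbb E_Ps=4K(1+T),\qquad P(\mathcal C)\ge\mathbb P(T_*<T).$$

**Proof:** Lemma 5.1 gives (R1). It also gives (R3), because `Acceptance` uses at most $2|\omega|$ ticks.

By the same lemma, we may check (R2) in the forward run. Every initial point has died before time $1$ by (S3), so $x^-\subseteq\Gamma(1)\subseteq x^+$ at that time. Rule (3) preserves these inclusions. Hence $\Gamma(H)=\Phi(\omega)$ on $\mathcal C$.

Under $P$, the lives born in $(0,1)$ form at time $1$ a Poisson pattern with intensity $\kappa$ and independent exponential residual lifetimes. So on $[1,H]$ the noise is a copy of $\mathcal D$ on $[-T,0]$, which gives the bound on $P(\mathcal C)$. Lastly, $\mathbb E_P|\omega|=K(1+T)$. □

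## 7 The Rejection Sampling algorithm

Given a certified reversal, one round is defined as follows.

```
Round:
   draw a pilot noise ω̂ ~ P
   if ω̂ is not in C, reject
   (X, ω) ← Reverse(Φ(ω̂))
   if ω is in C, accept X; otherwise reject
```

The *charge* of the round is $s(\hat\omega)$ if $\hat\omega\notin\mathcal C$, and $s(\hat\omega)+s(\omega)+n(X)$ otherwise.

**Lemma 7.1** *Let $p=P(\mathcal C)>0$. A round accepts with probability at least $p^2$. Given acceptance, $X$ has law $\pi$ and is independent of $(\hat\omega,\omega)$. The charge almost surely bounds the number of ticks used, and its mean is at most $2\mathbb E_Ps+K$.*

**Proof:** Write $\mathbb E^*$ for expectation when `Reverse` is applied to $z\sim\pi$. For measurable $F\subseteq\mathcal C$, conditions (R1) and (R2) give
$$P\big(\omega\in F,\ \Phi(\omega)\in\cdot\big)\le\pi(\cdot).$$
Let $g_F\le1$ be the density of the left side with respect to $\pi$, and put $g=g_{\mathcal C}$. For $F,F'\subseteq\mathcal C$ and $\mathcal A\subseteq\mathcal S$,
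$$\begin{aligned}
\mathbb P(\hat\omega\in F,\ \omega\in F',\ X\in\mathcal A)
&=\mathbb E^*\big[g_F(z)1_{F'}(\omega)1_{\mathcal A}(X)\big]\\
&=\mathbb E^*\big[g_F(\Phi(\omega))1_{F'}(\omega)1_{\mathcal A}(X)\big]\\
&=\pi(\mathcal A)\int g_F\,g_{F'}\,d\pi .
\end{aligned}$$
The second line uses (R2) and the third uses (R1). This proves the statement about $X$. It also shows that the acceptance probability is
$$\int g^2d\pi\ge\Big(\int g\,d\pi\Big)^2=p^2.$$

Since $g\le1$, condition (R3) applies almost surely within a round. By (2), the mean charge is
$$\mathbb E_Ps+\mathbb E^*\big[g(z)(s(\omega)+n(X))\big]\le2\mathbb E_Ps+K.\qquad\square$$

The Rejection Sampling algorithm performs independent rounds $j=0,1,2,\dots$ until one accepts. Round $j$ uses a predetermined certified reversal, with data $P_j$, $s_j$ and $p_j$. Let $S$ be the sum of all charges minus $n(X)$, where $X$ is the accepted sample. Then at most $S+n(X)$ ticks are used.

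If round $j$ is the first to accept, $S$ is a function of the earlier rounds and of the pair $(\hat\omega,\omega)$ of round $j$. So, provided the algorithm stops almost surely, Lemma 7.1 shows that $X\sim\pi$ is independent of the pair consisting of $S$ and the number of rounds. Furthermore,
$$\mathbb ES\le\sum_{j\ge0}\big(2\mathbb E_{P_j}s_j+K\big)\prod_{i<j}(1-p_i^2). \tag{7}$$

**Proof of Theorem 3.2(a):** In round $j$ use Lemma 6.2 with $T=2^j$. Then $2\mathbb E_{P_j}s_j+K\le17K2^j$. Let $j_0\ge0$ be the least integer with $2^{j_0}\ge8\,\mathbb ET_*$, so that $2^{j_0}\le16(1+\mathbb ET_*)$.

For $j\ge j_0$, Markov's inequality gives $p_j\ge7/8$, and hence $1-p_j^2<1/4$. The algorithm therefore stops almost surely, and (7) gives
$$\mathbb ES\le17K\Big(\sum_{j\le j_0}2^j+\sum_{l\ge1}2^{j_0+l}4^{-l}\Big)\le51K2^{j_0}\le816\,\Delta.\qquad\square$$

## 8 Running time under strong spatial mixing

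In this section the model has range one. We keep the opening sweep and replace the birth-and-death phase by block updates. After the sweep only finitely many patterns are possible in each cell, and we track them explicitly as in a bounding chain [11]. The updates select from random pools of candidates, a device used by Neal [16]. Comparing the volume of a block with its boundary follows Dyer et al. [4], and coupling all boundary conditions at once follows Spinka [18]. Both of those papers concern lattice systems.

For an integer $\rho\ge1$ put
$$L=6d\,9^d\rho^d,\qquad \delta=\frac1{8L^d},\qquad N=\big\lceil2|I|\log(2+2K)\big\rceil.$$
Let $M$ be the least positive integer such that
$$\frac{L^de^k}{M+1}\le\delta,\qquad 2e^{2kL^d}\sqrt{\frac{L^d\log(M+1)}M}\le\frac\delta2. \tag{8}$$

**Exchanges.** Given a feasible pattern $x$, choose uniformly a translate $Q$ of $\{1,\dots,L\}^d$ which meets $I$. Put $B=Q\cap I$, and let $\partial B$ be the set of cells of $I$ at distance $1$ from $B$. For $i\in B$, put $y_i^0=x\cap E_i$ and draw independent *candidates* $y_i^1,\dots,y_i^M$ from $\Pi_{\{i\}}$. For $\sigma\in\{0,\dots,M\}^B$, write $y^\sigma=\bigcup_{i\in B}y_i^{\sigma_i}$.

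Let $\xi$ be the part of $x$ outside $B$, and choose $\sigma$ with probability
$$q_x(\sigma)\propto f(\xi\cup y^\sigma).$$
Then interchange $y_i^0$ and $y_i^{\sigma_i}$ for every $i\in B$, so that the selected patterns become the new state on $B$. By the range assumption, $\xi$ may be replaced in $q_x$ by its part in $\partial B$.

If $x\sim\pi$, then given $B$ the triple $(\xi,y,\sigma)$ has density
$$\frac{f(\xi\cup y^0)\,f(\xi\cup y^\sigma)}{Z\sum_{\sigma'}f(\xi\cup y^{\sigma'})} \tag{9}$$
with respect to the product of the Poisson laws and counting measure. Both this density and the reference measure are invariant under the interchange. Hence an exchange preserves $\pi$. To simulate it backwards, we perform an exchange from the later state and record $B$, $\sigma$ and the candidates as they stand after the interchange.

**The coupling.** The noise is
$$\omega=\big(\omega_0,(B_j,y_j,U_j)_{j=1}^N\big).$$
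Here $\omega_0$ is noise for $\Lambda_0$. The triples are independent of $\omega_0$ and of each other. Each consists of a block, its candidates, and an independent uniform variable on $[0,1)$. The forward process performs the sweep, reaching a state $x_0$. It then performs $N$ exchanges, giving $x_1,\dots,x_N$, with $\sigma_j$ determined from $U_j$ by the rule below.

We maintain a finite list $\mathcal L_i$ of patterns for each cell. Initially $\mathcal L_i$ consists of all subsets of the locations of $\omega_0$ in $E_i$. Consider one exchange. A *local state* is a feasible union of one member of each list in $B\cup\partial B$. Let $\Xi$ be the set of restrictions of local states to $\partial B$, and put
$$J=\{j\in\partial B:|\mathcal L_j|>1\},\qquad A=\{i\in B:\operatorname{dist}(i,J)>\rho\}.$$
For $\xi\in\Xi$, normalise $f(\xi\cup y^\sigma)$ over $\sigma\in\{1,\dots,M\}^B$ to obtain $p_\xi(\sigma)$, with $0/0=0$. Let $\nu_i$ be the number of empty candidates in cell $i$, and put
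$$\theta=\Big(1-\sum_{i\in B}\frac1{1+\nu_i}\Big)_+,\qquad o=\sum_{\alpha\in\{1,\dots,M\}^A}\ \min_{\xi\in\Xi}p_\xi(\sigma_A=\alpha).$$
If $\theta>0$, every cell of $B$ has an empty candidate, so every $p_\xi$ is a probability vector.

Emptying a cell cannot decrease $f$, and therefore $q_x(\sigma_i=0)\le1/(1+\nu_i)$. It follows that $q_x\ge\theta p_\xi$ for every local state $x$ with boundary part $\xi$. For each local state we can thus cut $[0,1)$ into half-open intervals labelled by values of $\sigma$, in a fixed order, as follows.

1. Cut $[0,\theta o)$ into pieces of lengths $\theta\min_{\xi'}p_{\xi'}(\sigma_A=\alpha)$, in the same way for all local states. Subdivide piece $\alpha$ in proportion to $p_\xi(\cdot\mid\sigma_A=\alpha)$.
2. Fill $[\theta o,\theta)$ with the remaining mass of $\theta p_\xi$.
3. Fill $[\theta,1)$ with the mass $q_x-\theta p_\xi$.

The rule selects the label of the interval containing $U$. Label $\sigma$ has total length $q_x(\sigma)$, as required. For $i\in B$, the new list $\mathcal L_i$ consists of the patterns which the rule puts in cell $i$ as $x$ ranges over the local states.

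For a given model, the lists depend only on $\omega$. By (S3) and induction, they contain the cell contents of the forward process from any feasible initial state. In particular, a local state always exists. Let $\mathcal C$ be the event that all final lists are singletons, and let $\Phi$ be the union of their members.

```
Reverse(z):
   x_N ← z
   for j = N down to 1
      simulate an exchange backwards from x_j, giving x_{j-1}, B_j, y_j, σ_j
   (Γ, r) ← Proposal(x_0), using the schedule Λ_0
   ω_0 ← Impute(Γ, r); initialise the lists
   for j = 1 to N
      draw U_j uniformly from the set labelled σ_j for the local state of x_{j-1}
      update the lists
   return (Γ(0), ω)
```

**Lemma 8.1** *For every model of range one this is a certified reversal, with $P(\mathcal C)\ge e^{-K}$ and*
$$\mathbb E_Ps\le C_\rho\,|I|\log(2+|I|).$$
*The constant $C_\rho\ge1$ can be computed from $d$, $k$ and $\rho$.*

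**Proof:** Consider the forward process started from $\pi$, with independent noise. If the $U_j$ are forgotten, it is a sweep followed by $N$ ordinary exchanges, and every $x_j$ has law $\pi$. By Lemma 5.1, the symmetry of (9) and the Markov property, `Reverse` applied to $z\sim\pi$ produces these variables with the same joint law.

Let $\mathcal U_j$ be the set labelled $\sigma_j$ for the local state of $x_{j-1}$. Given the sweep, the blocks and the candidates, the forward density of $(\sigma_j,U_j)_{j\le N}$ is
$$\prod_j1_{\mathcal U_j}(U_j)=\prod_jq_{x_{j-1}}(\sigma_j)\ \prod_j\frac{1_{\mathcal U_j}(U_j)}{|\mathcal U_j|}.$$
The set $\mathcal U_j$ may depend on $U_1,\dots,U_{j-1}$, but its length $q_{x_{j-1}}(\sigma_j)$ does not. So the last product is the conditional density of the $U_j$ given all other variables, and it is the density used by `Reverse`. This proves (R1). Since the lists contain the forward process, (R2) follows.

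If $\omega_0$ is empty, the lists start as singletons and remain so. Hence $P(\mathcal C)\ge e^{-K}$.

For the cost of exchange $j$, put $m_i=\sum_{v\in\mathcal L_i}(1+n(v))$. Put $Y_i=\sum_{l=1}^M(1+n(y_i^l))$ for $i\in B$, and $Y_i=0$ otherwise. Computing $f(v)$ takes $n(v)$ ticks by (1). Hence
$$c_j=\prod_{i\in B\cup\partial B}(m_i+Y_i)$$
ticks suffice to evaluate $f$ on every union of one list member or candidate from each of these cells. These values determine the rule and the new lists. They also include all values needed for the backward simulation of exchange $j$. With Lemma 5.1, this gives (R3) for $s=2|\omega_0|+2\sum_jc_j$.

Since $\nu_i$ is binomial with $M$ trials and success probability at least $e^{-k}$, we have $\mathbb E(1+\nu_i)^{-1}\le e^k/(M+1)$. So for every block, (8) gives
$$\mathbb P(U\ge\theta)\le\delta\le\tfrac12. \tag{10}$$
Condition on the sequence of blocks. When cell $i$ is updated, its new value $m_i'$ satisfies $m_i'\le1_{\{U\ge\theta\}}m_i+Y_i$, and the indicator is independent of $m_i$. For the $L^\ell$ norm with $\ell=(L+2)^d$, it follows that
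$$\|m_i'\|_\ell\le2^{-1/\ell}\|m_i\|_\ell+\|Y_i\|_\ell.$$
Initially $m_i\le2^{n_i}(1+n_i)$, where the number $n_i$ of locations of $\omega_0$ in $E_i$ is Poisson with mean at most $k$. Thus $\|m_i\|_\ell$ is bounded at all times by an explicit function of $d$, $k$ and $\rho$. By Hölder's inequality, so is $\mathbb Ec_j$. As $K\le k|I|$, the bound on $\mathbb E_Ps$ follows. □

We now show that mixing makes $\mathcal C$ likely. Suppose that the model is $\psi$-mixing and that
$$\epsilon_\rho:=2\cdot3^de^{3^dk}\psi(\rho)\le\delta/2. \tag{11}$$
Fix the lists and the block. For a feasible $\xi$ on $\partial B$, a pattern $y$ on $B$ and a pattern $v$ on $A$, put
$$F_\xi(y)=\frac{f(\xi\cup y)}{f(\xi)},\qquad Z_\xi=\int F_\xi\,d\Pi_B,\qquad Z_\xi(v)=\int F_\xi(v\cup y)\,\Pi_{B\setminus A}(dy).$$
Then $0\le F_\xi\le1$ and $Z_\xi\ge e^{-kL^d}$. The function $h_\xi(v)=Z_\xi(v)/Z_\xi$ is the density of the marginal of $\pi_B^\xi$ on $A$. All members of $\Xi$ agree outside $J$. Let $\xi_0$ be their common part outside $J$.

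**Lemma 8.2** *For every $\xi\in\Xi$ we have $h_\xi\ge(1-\epsilon_\rho|J|)\,h_{\xi_0}$.*

**Proof:** Let $\xi$ be any feasible pattern on $\partial B$, and let $\xi'$ be obtained by emptying one cell $j\in J$. It suffices to prove $h_\xi\ge(1-\epsilon_\rho)h_{\xi'}$ and to iterate over $J$.

Let $D$ be the set of cells of $B$ adjacent to $j$. Then $|D|\le3^d$ and $\operatorname{dist}(D,A)\ge\rho$. Also $F_\xi=F_{\xi'}$ on patterns in $B\setminus D$. If $F_\xi(v)=0$, both densities vanish at $v$, so assume $F_\xi(v)>0$.

Let $\phi_\xi$ and $\phi_\xi(v)$ be the probabilities that $D$ is empty under $\pi_B^\xi$ and $\pi_{B\setminus A}^{\xi\cup v}$ respectively. Both are at least $e^{-3^dk}$, since emptying $D$ does not decrease $f$.

Conditioning successively on the cells of $D$ being empty writes $\phi_\xi(v)$ as a product of $|D|$ probabilities of the kind in Definition 3.1. Each varies by at most $\psi(\rho)$ as $v$ varies. Since $\phi_\xi$ is an average of the values $\phi_\xi(v)$, we obtain $|\phi_\xi(v)-\phi_\xi|\le3^d\psi(\rho)$. Thus the ratio of these two numbers, in either order, is at least $1-\epsilon_\rho/2$. The same holds for $\xi'$.

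Bayes' formula gives
$$h_\xi(v)\phi_\xi(v)=\phi_\xi\,h^*(v),\qquad h_{\xi'}(v)\phi_{\xi'}(v)=\phi_{\xi'}\,h^*(v),$$
where $h^*$ is the marginal density on $A$ of $\pi_{B\setminus D}^\xi=\pi_{B\setminus D}^{\xi'}$. Hence $h_\xi(v)\ge(1-\epsilon_\rho/2)^2h_{\xi'}(v)$. □

Let $w_i$ be the least integer $w\ge0$ with $|\mathcal L_i|\le(M+1)^w$, and write $w(B)=\sum_{i\in B}w_i$. Then $|J|\le w(\partial B)$ and $|\Xi|\le(M+1)^{w(\partial B)}$.

**Lemma 8.3** *Given the lists and the block, $\mathbb P(\theta o\le U<\theta)\le\delta\,w(\partial B)$.*

**Proof:** The probability equals $\mathbb E[\theta(1-o)]$. If $w(\partial B)=0$, then $\Xi$ is a singleton and $\theta(1-o)=0$. So assume $w:=w(\partial B)\ge1$.

Let $v$ be the union of the first candidates of the cells of $A$, so that $v\sim\Pi_A$. Let $\hat Z_\xi$ be the average of $F_\xi(y^\sigma)$ over $\sigma\in\{1,\dots,M\}^B$. Let $\hat Z_\xi^A$ be the average over those $\sigma$ which equal $1$ on $A$. Since the candidates in each cell are exchangeable,
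$$\mathbb E\,o=\mathbb E\min_{\xi\in\Xi}\hat Z_\xi^A/\hat Z_\xi.$$

We have $\mathbb E\hat Z_\xi=Z_\xi$ and $\mathbb E[\hat Z_\xi^A\mid v]=Z_\xi(v)$. Changing one candidate changes $\hat Z_\xi$ by at most $1/M$. The same holds for $\hat Z_\xi^A$ and candidates outside $A$. There are at most $L^dM$ candidates. By the bounded differences inequality [3, Section 6.1], each centred average has moment generating function at most $\exp(t^2L^d/(8M))$, conditionally on $v$ in the case of $\hat Z_\xi^A$.

Put $\eta_1=\max_\xi|\hat Z_\xi^A-Z_\xi(v)|$ and $\eta_2=\max_\xi|\hat Z_\xi-Z_\xi|$. The maximal inequality for sub-Gaussian variables [3, Section 2.5] gives
$$\mathbb E\eta_1,\ \mathbb E\eta_2\ \le\sqrt{\frac{L^d\log(2|\Xi|)}{2M}}\le w\sqrt{\frac{L^d\log(M+1)}M}.$$
For every $\xi\in\Xi$, including the case $\hat Z_\xi=0$,
$$\frac{\hat Z_\xi^A}{\hat Z_\xi}\ge\frac{Z_\xi(v)-\eta_1}{Z_\xi+\eta_2}\ge h_\xi(v)-e^{2kL^d}(\eta_1+\eta_2).$$
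Now use Lemma 8.2, the identity $\mathbb Eh_{\xi_0}(v)=1$, and conditions (8) and (11). They give $\mathbb E\,o\ge1-\epsilon_\rho w-\delta w/2\ge1-\delta w$. □

**Proposition 8.4** *If the model is $\psi$-mixing and (11) holds, then $P(\mathcal C)\ge1/2$.*

**Proof:** Write $w'$ for the values after one exchange on $B$. If $w(B\cup\partial B)=0$, there is only one local state and $w'(B)=0$. In general there are three cases.

- If $U\ge\theta$, each list in $B$ grows by at most $M$, so $w_i'\le w_i+1$.
- If $\theta o\le U<\theta$, each new list in $B$ consists of candidates, so $w_i'\le1$.
- If $U<\theta o$, then $w_i'\le1$ on $B$ and $w_i'=0$ on $A$. Moreover $|B\setminus A|\le(2\rho+1)^dw(\partial B)$.

Given the lists and the block, (10) and Lemma 8.3 therefore yield
$$\begin{aligned}
\mathbb E\,w'(B)&\le\delta\big[w(B)+L^dw(B\cup\partial B)\big]+\delta L^dw(\partial B)+(2\rho+1)^dw(\partial B)\\
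&\le\tfrac14w(B)+2\cdot3^d\rho^d\,w(\partial B).
\end{aligned}$$

Each cell of $I$ belongs to $B$ for exactly $L^d$ choices of the cube $Q$. It belongs to $\partial B$ for at most $(L+2)^d-L^d\le2d(3L)^{d-1}$ choices. By the choice of $L$, the expected changes of $w(I)$, summed over all cubes, are at most
$$\Big[-\tfrac34L^d+4d\,3^{2d-1}\rho^dL^{d-1}\Big]w(I)\le-\tfrac12L^d\,w(I).$$
There are at most $L^d|I|$ cubes. So each exchange multiplies $\mathbb Ew(I)$ by at most $1-1/(2|I|)$.

Initially $w_i\le n_i$, so $\mathbb Ew(I)\le K$. After $N$ exchanges, $\mathbb Ew(I)\le K/(2+2K)\le1/2$. Finally, $w(I)$ is an integer and $\mathcal C$ is the event that it ends at $0$. □

**Proof of Theorem 3.2(b):** Choose $\rho$ at random, with probability $2^{-\rho}/C_\rho$ for each $\rho\ge2$ and the remaining probability for $\rho=1$. Regard $\rho$ as part of the noise, drawn afresh by the pilot and by `Reverse`. Conditions (R1) to (R3) hold given $\rho$, so the mixture is a certified reversal. By Lemma 8.1,
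$$\mathbb E_Ps\le(C_1+1)\,|I|\log(2+|I|),\qquad p\ge e^{-K}.$$
Use this reversal in every round. The algorithm then stops almost surely, and Section 7 gives exactness, independence and the bound $S+n(X)$ on the ticks. None of this involves $\psi$.

Now suppose that the model is $\psi$-mixing with $\rho^{d^2}\psi(\rho)\to0$. Since $\delta$ is a constant multiple of $\rho^{-d^2}$, condition (11) holds for some $\rho_0=\rho_0(d,k,\psi)\ge2$. Proposition 8.4 gives $p\ge2^{-\rho_0-1}/C_{\rho_0}$. By (7),
$$\mathbb ES\le(2\mathbb E_Ps+K)/p^2\le C(d,k,\psi)\,|I|\log(2+|I|).\qquad\square$$

## 9 Conclusion

The randomness of the dominating process does not prevent the use of Fill's method, because one sweep places every path below the same Poisson pattern. Every finite locally stable process, including the repulsive area-interaction process, therefore has an interruptible sampler whose expected cost is within an absolute constant of the benchmark $\Delta$. The output enters the charge for a run only through the additive term $n(X)$, and this gives nearly the least possible bias under a deadline.

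Our clock counts evaluations and not machine instructions. If the machine time of an implementation is at most $G(S+n(X))$ for a known strictly increasing $G$, then releasing the output at $G(\tau)$ transfers the upper bound in Theorem 3.2(c) to the machine deadline $G(t)$. We make no optimality claim on that scale.

Like Fill's algorithm, both samplers store a whole run. The constants in Section 8 are far too large for practical use, so that section is a complexity result. The sampler of Sections 4 to 7 needs little beyond the ingredients of dominated CFTP, but we have not tested it numerically.
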